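# k-Center Clustering at the Cost of Near-Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

When $k$ is large, the $O(nk)$ work of the classical 2-approximation for $k$-center is prohibitive. The usual remedy is $c$-approximate near-neighbor search, which raises the ratio to $2c$. We show that the two losses need not multiply. For every $c\ge2$ and every metric with a $c$-approximate near-neighbor structure, we give a randomized $c$-approximation with $k(1+o(1))$ centers. Its work is that of $n^{1+o(1)}$ near-neighbor operations on sets of at most $k$ points. Centers are input points, and distances have polynomially bounded precision.

In $\mathbb R^d$ this gives ratio 2, with $k(1+o(1))$ centers, in $d\,n^{1+o(1)}k^{1/7}$ work. A variant takes $d(n+k^4)n^{o(1)}$ work. With at most $k$ centers, our reduction achieves ratio $c+1$.

## 1 Introduction

Applications such as deduplication and query clustering ask for millions of clusters among billions of points. At this scale one cannot compare every point with every center. Even assigning the points to *given* centers requires approximate near-neighbor search. We ask whether *choosing* the centers must cost anything more, in work or in accuracy.

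**Problem Statement:** The input is a set $V$ of $n$ points in a metric space and an integer $k<n$. Let OPT be the least radius with which $k$ balls centered at points of $V$ cover $V$. An *$\alpha$-approximation with $k'$ centers* is a set of at most $k'$ points of $V$, together with an assignment of every point to one of them at distance at most $\alpha\,$OPT.

We assume that all distances belong to a known ordered set of $n^{O(1)}$ values. This holds in Hamming and Euclidean space when the dimension and the integer coordinates are polynomially bounded. The notation $\widehat O(\cdot)$ hides factors $n^{o(1)}$. "W.h.p." means with probability $1-n^{-C}$, for any desired constant $C$.

**Approximation Algorithms:** Gonzalez (1985) and Hochbaum and Shmoys (1985) gave 2-approximations, the former with $O(nk)$ distance evaluations. Faster algorithms in high dimension use approximate searches at radius about $2\,$OPT. A search with error factor $c$ then gives ratio about $2c$ (Eppstein, Har-Peled, and Sidiropoulos 2020; Bateni et al. 2023).

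The savings vanish as the ratio approaches 2. For instance, Avarikioti et al. (2019) obtain ratio $2+\eta$ in time about $dn+n^{2-\Omega(\eta^{1/3}/\log(1/\eta))}$. Filtser et al. (2025) obtain ratio $O(c)$ in time about $nk^{1/c^2}$, and an unspecified constant ratio in near-linear time for $k\le n^{1-\Omega(1)}$.

**Scalable Distributed Algorithms:** Our starting point is the work of Bateni, Esfandiari, Fischer, and Mirrokni (2021). They sought $o(nk)$ total work and $o(k)$ space per machine in the Massively Parallel Computation (MPC) model. In constant dimension they obtained ratio $O(\log\log\log n)$ with $k(1+o(1))$ centers, in $O(\log\log n)$ rounds. Coy, Czumaj, and Mishra (2023) lowered the ratio to $O(\log^*n)$. Czumaj et al. (2025) use $k$ centers and constantly many rounds. Their ratio is $2+\eta$ in low dimension and $O(\log n/\log\log n)$ in high dimension.

### 1.1 Our Approach and Contribution

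We show that the $o(k)$ additional centers allowed by Bateni et al. (2021) make clustering no harder than searching.

A metric has a *$c$-NN structure of cost $\tau\ge 1$* if the following holds for every radius $r>0$ and every $A\subseteq V$ with $|A|\le k$. The set $A$ can be preprocessed in time $|A|\tau$, and a query $x$ takes time $\tau$. If $\operatorname{dist}(x,A)\le r$, then with probability at least $2/3$ the query returns a point of $A$ within $cr$ of $x$. We also assume that one distance evaluation takes time at most $\tau$. The structure is static and is used as a black box.

**Theorem 1.1.** *Let $c\ge2$ and $1/n\le\varepsilon\le1$. Given a $c$-NN structure of cost $\tau$, one can compute w.h.p. a $c$-approximation with $(1+\varepsilon)k$ centers in $\widehat O(n\tau/\varepsilon^5)$ work.*

We instantiate this with the following result (Andoni and Razenshteyn 2015; Andoni et al. 2017). Fix $c>1$ and $\rho_q,\rho_u\ge0$ with
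$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}\ \ge\ \sqrt{2c^2-1}.\tag{1}$$
Then $s$ points in $\mathbb R^d$ can be preprocessed in time $d\,s^{1+\rho_u+o(1)}$ so that $c$-approximate near-neighbor queries take time $d\,s^{\rho_q+o(1)}$.

Take $\rho_q=\rho_u$ and $\varepsilon=1/\log n$. For fixed $c\ge2$ we get ratio $c$ with $k(1+o(1))$ centers in $\widehat O(dnk^{1/(2c^2-1)})$ work. In particular, **ratio 2 with $k(1+o(1))$ centers costs $\widehat O(dnk^{1/7})$ in Euclidean space of any dimension.** Hamming distance is squared Euclidean distance, so the corresponding bound there is $\widehat O(dnk^{1/3})$.

The same algorithm has an almost-linear implementation for $k\le n^{1/4}$, and a distributed implementation.

**Theorem 1.2.** *In $\mathbb R^d$, a 2-approximation with $k(1+o(1))$ centers can be computed w.h.p.*

*(a) in $\widehat O(d(n+k^4))$ work;*

*(b) for any fixed $\sigma\in(0,1)$ and $d\le n^{\sigma/2}$, in $O(\log^4n)$ MPC rounds, with $O(n^\sigma)$ space per machine and $\widehat O(dnk^{1/4})$ total work and space.*

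Part (b) uses more rounds than the MPC algorithms above. What it improves is the ratio in high dimension.

The additional centers can be exchanged for an additive 1 in the ratio.

**Theorem 1.3.** *Let $c\ge2$. Given a $c$-NN structure of cost $\tau$, one can compute w.h.p. a $(c+1)$-approximation with $k$ centers in $\widehat O(n\tau)$ work.*

We do not obtain ratio $c$ with only $k$ centers.

The main idea is to search only at radius OPT. Two points of an optimal cluster are joined through its center by two edges of length at most OPT, and we verify such edges exactly. False matches, at distance up to $c\,$OPT, slow down the search for edges but do not affect the ratio. A point with many false matches is within $c\,$OPT of a small random sample, which we can afford to open as centers. Each point therefore pays either 2 or $c$, never their product.

Two obstacles remain. A black-box structure may reveal false matches in some searches and hide them in others. Moreover, there can be about $n^2/k$ true edges, far too many to list.

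### 1.2 Roadmap of the Paper

Section 2 gives one sampling procedure for each obstacle. Section 3 combines them to prove Theorems 1.1 and 1.2, and Section 4 proves Theorem 1.3. Section 5 shows that no black-box reduction with $o(nk)$ work improves the ratio of Theorem 1.1. It also gives a partial converse for the work.

### 1.3 Other Related Works

Covering through two edges of a threshold graph goes back to Hochbaum and Shmoys (1985). Sampling and then discarding covered points is used for $k$-center by Ene, Im, and Moseley (2011) and by Filtser et al. (2025). We borrow the term *hub* from Bateni et al. (2021). Ding, Yu, and Wang (2019) open random uncovered points while tolerating a few wasted choices.

Our pruning step combines element sampling for set cover (Demaine et al. 2014) with parallel selection in the style of Berger, Rompel, and Shor (1994). Reporting neighbors by descending a tree of decision structures is a standard device. Lemma 2.1 adds a fast test that either finds a hub or certifies that the descent is cheap.

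## 2 Two Sampling Procedures

Our algorithms take a radius $r$. They either fail or return a solution of radius at most $\alpha r$, with every assignment checked by a distance evaluation. We prove that they succeed w.h.p. when $r\ge\text{OPT}$. Runs that exceed their work bound are stopped and counted as failures.

A binary search over the possible distances ends with a success at some value $r$ whose predecessor fails or is zero. W.h.p. this value satisfies $r\le\text{OPT}$.

From now on we scale so that $r=1\ge\text{OPT}$. Let $N(x)=\{y\in V:\operatorname{dist}(x,y)\le1\}$ and $N(Y)=\bigcup_{y\in Y}N(y)$. Fix $k$ optimal centers and their clusters.

We build every NN structure in $O(\log n)$ independent copies and fix all their random bits. A set *responds* to $x$ if some copy returns a point within distance $c$ of $x$. W.h.p., each preprocessed set $A$ responds to every $x\in N(A)$. Since this holds for all points of $V$ at once, queries may be chosen adaptively.

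### 2.1 Hubs or Lists

**Lemma 2.1.** *Given $F\subseteq V$ and an integer budget $0\le h\le k$, in $\widehat O(n\tau)$ work one can build an* index *of $F$ and select at most $h$* hubs *in $F$. W.h.p. the following hold for all $x\in V$.*

1. *A test taking $\widehat O(\tau)$ work either returns a hub within distance $c$ of $x$, or declares $x$* light.
2. *If $x$ is light, its* list *$N(x)\cap F$ can be computed in $\widehat O\big((1+|F|/(h+1))\tau\big)$ work.*

*Proof.* Let $B=2^{\lceil\sqrt{\log n}\rceil}$ and $q=\lceil CB\log n\rceil$, for a large constant $C$. If $h<2q$ or $F=\emptyset$, select no hubs, declare every point light, and compute lists by scanning $F$. Otherwise let $J$ be the largest integer with $2qB^J\le h$. Then $0\le J\le\sqrt{\log n}$ and $B^J>h/(2qB)$.

The level-0 *blocks* are the singletons of $F$. For $j=0,\dots,J$, do the following:

- Build an NN structure for each level-$j$ block.
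- Sample $q$ level-$j$ blocks independently and uniformly, and make all their points hubs.
- If $j<J$, order the level-$j$ blocks at random and merge consecutive groups of $B$ into level-$(j+1)$ blocks. The last group may be smaller.

Every block has at most $B^J\le k$ points. The number of hubs is at most $q\sum_{j\le J}B^j\le h$.

The test queries all sampled blocks. It returns a hub if one of them responds, and otherwise declares $x$ light. This proves the first claim.

Fix $x$ and $j$, and condition on the level-$j$ blocks and their structures. Let $\pi$ be the fraction of these blocks that respond to $x$. If $\pi>1/B$, then w.h.p. a sampled block responds, so $x$ is not light. If $\pi\le1/B$, the number of responding children of each level-$(j+1)$ block is hypergeometric with mean at most 1. It is therefore $O(\log n)$ w.h.p. By a union bound, for every light $x$, every block has $O(\log n)$ responding children.

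To compute a list, query all level-$J$ blocks, and recursively query the children of each block that responds. Check the distance to every singleton reached. All ancestors of a point of $N(x)\cap F$ respond, so the list is complete. The number of queries is at most
$$\lceil |F|/B^J\rceil\cdot(J+1)\,B\,(O(\log n))^J=\widehat O\big(1+|F|/(h+1)\big).\qquad\square$$

### 2.2 Pruning with Few Lists

The second procedure removes most points that lie in a few *unknown* unit balls centered in $F$. It needs the lists in $F$ only for a small sample.

**Algorithm 1** PRUNE$(F,U,\kappa,\delta,h)$

1. Draw $m=\lceil C\kappa\delta^{-2}\log^2n\rceil$ *witnesses* independently and uniformly from $U$, and compute their lists in $F$. All witnesses start *live*. Set $Y\leftarrow\emptyset$.
2. For $j=\lceil\log n\rceil$ down to $0$:
   - Call $y\in F$ *eligible* if $N(y)$ contains at least $\ell=\delta m/(4\kappa)$ live witnesses, counted with multiplicity.
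   - Add each eligible point to $Y$ independently with probability $2^{-j}$.
   - Kill all witnesses in $N(Y)$.
3. Index $Y$ with budget $h$. Remove from $U$ every point that receives a hub or has a nonempty list in $Y$.

Each removed point is within distance $c$ of one of at most $h$ hubs in $Y$, or within distance 1 of a known point of $Y$. If $U$ is empty, the procedure does nothing.

**Lemma 2.2.** *Let $1\le\kappa\le k$ and $n^{-O(1)}\le\delta<1$. Let $G\subseteq U$ be a fixed set covered by $\kappa$ unit balls centered in $F$. W.h.p., $|Y|=O(\kappa\delta^{-1}\log n)$ and at most $\delta|U|$ points of $G$ remain, where $U$ denotes the input set.*

*If the list of each point of $U$ can be computed in $\widehat O(n\tau/(h+1))$ work, the total work is*
$$\widehat O\left(n\tau\left(1+\frac{\kappa}{\delta^2(h+1)}\right)\right).$$

*Proof.* We first bound $|Y|$. The set of eligible points only shrinks. Let $C_0$ be a large constant. A live witness with at least $C_02^j\log n$ eligible neighbors in step $j$ is w.h.p. killed in that step.

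Hence a witness that is live at the start of step $j$ has at most $C_02^{j+1}\log n$ eligible neighbors. In the first step this holds because $2^j\ge n$. By a Chernoff bound, only $O(\log n)$ of its neighbors join $Y$ in the step that kills it. Each point that joins $Y$ has at least $\ell$ neighboring witnesses killed in the same step. Thus
$$|Y|\le b:=O(m\log n/\ell)=O(\kappa\delta^{-1}\log n),$$
where the hidden constant does not depend on $C$.

After the step $j=0$, every point of $F$ has fewer than $\ell$ live neighboring witnesses. So $G\setminus N(Y)$ contains at most $\kappa\ell=\delta m/4$ witnesses.

Now fix any $Y'\subseteq F$ with $|G\setminus N(Y')|>\delta|U|$. By a Chernoff bound, the probability that $G\setminus N(Y')$ contains at most $\delta m/4$ witnesses is at most $e^{-\delta m/4}$. There are at most $(n+1)^b$ sets $Y'$ of size at most $b$. For large $C$, a union bound shows that w.h.p. $|G\setminus N(Y)|\le\delta|U|$. Line 3 removes all of $U\cap N(Y)$.

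Line 1 takes $\widehat O(mn\tau/(h+1))$ work, and Line 2 makes $O(\log n)$ passes over the lists. Line 3 takes $\widehat O(n\tau(1+b/(h+1)))$ work by Lemma 2.1. $\square$

## 3 The Main Algorithm

### 3.1 Algorithm Description

When the algorithm picks a center $x$, it *marks* all of $N(x)$. Each marked point remembers a center that marked it. An optimal cluster is *served* if its optimal center is marked.

The algorithm cannot tell which clusters are served. However, their points lie in at most $k$ unit balls centered at marked points, so PRUNE removes almost all of them. A random remaining point is then likely to belong to an unserved cluster.

Set
$$\delta=\frac\varepsilon{60},\quad \lambda=\lfloor\log n\rfloor+1,\quad t=\Big\lceil\frac{\delta k}\lambda\Big\rceil,\quad I=\Big\lceil\frac{4\lambda}\delta\Big\rceil,\quad h=\Big\lfloor\frac{\varepsilon k}{2(I+1)}\Big\rfloor,$$
and let $K=\lfloor(1+\varepsilon/2)k\rfloor+1\le2.5k$.

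**Algorithm 2** MARK-AND-PRUNE$(V,k,\varepsilon)$

1. Index $V$ with budget $h$. Let $U$ be the set of light points. Let the set of marked points be $M=\emptyset$.
2. While $U\ne\emptyset$:
   - Set $u\leftarrow|U|$ and run PRUNE$(M,U,k,\delta,h)$. Obtain the lists in $M$ by filtering the lists in $V$.
   - If $|U|\ge u/2$, pick $t$ points independently and uniformly from $U$, and add their lists in $V$ to $M$.
   - Fail as soon as the $K$-th pick of the run is made.
3. Output all picked points and all hubs.

### 3.2 Analysis of Approximation Ratio

Every point that is excluded from $U$ in Line 1, or removed later, is within distance $c$ of a hub or within distance 1 of a marked point. In the second case it is within distance $2\le c$ of a picked point. In both cases the algorithm knows the center. So any output has radius at most $c$.

### 3.3 Analysis of Number of Centers

An iteration without picks halves $U$, so there are at most $\lambda$ of these. There are at most $\lceil K/t\rceil\le2.5\lambda/\delta+1$ other iterations. The total is at most $I$.

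The output therefore has at most $(I+1)h\le\varepsilon k/2$ hubs and at most $K-1\le(1+\varepsilon/2)k$ picked points. It remains to bound the probability of failure.

**Lemma 3.1.** MARK-AND-PRUNE *fails with probability at most $1/3$.*

*Proof.* For the analysis, stop the run if a high-probability guarantee from Section 2 is violated. Reveal the picks one at a time. Call a pick *wasted* if its cluster is already served, possibly because of an earlier pick in the same iteration. Any other pick marks the optimal center of an unserved cluster, so at most $k$ picks are not wasted.

Consider an iteration $i$ with picks, drawn from the set $U_i$. By Lemma 2.2, at most $\delta u\le2\delta|U_i|$ points of $U_i$ lie in clusters served before this iteration. Let $D_i$ be the set of points of $U_i$ whose clusters become served during it.

Given the past, the first pick of the iteration is wasted with probability at most $2\delta$. For each of the other $t-1$ picks, this conditional probability is at most $2\delta+|D_i|/|U_i|$ on every outcome of the run.

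The sets $D_i$ are disjoint, and the sets $U_i$ are nested. Group the iterations by $a=\lfloor\log|U_i|\rfloor$. Within one group, the sets $D_i$ have total size below $2^{a+1}$, while each $|U_i|$ is at least $2^a$. There are at most $\lambda$ groups, so
$$\sum_i|D_i|/|U_i|\le2\lambda.$$
The expected number of wasted picks equals the expected sum of the conditional probabilities. It is thus at most
$$2\delta K+(t-1)\cdot2\lambda\le7\delta k.$$

Failure requires at least $K-k>\varepsilon k/2$ wasted picks. By Markov's inequality, this has probability at most $14\delta/\varepsilon<1/4$. Stopped runs add a negligible amount. $\square$

### 3.4 Analysis of Total Work

*Proof of Theorem 1.1.* Line 1 takes $\widehat O(n\tau)$ work. All points of $U$ are light, so each list costs $\widehat O(n\tau/(h+1))$.

We have $k/(h+1)=O(\varepsilon^{-2}\log n)$. Hence the lists of all picks cost $\widehat O(n\tau/\varepsilon^2)$, and each call to PRUNE costs $\widehat O(n\tau/\varepsilon^4)$. There are $O(\varepsilon^{-1}\log n)$ calls. By Lemma 3.1, w.h.p. one of $O(\log n)$ independent runs succeeds. $\square$

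*Proof of Theorem 1.2(a).* Take $c=2$ and $\varepsilon=1/\log n$. For error factor $\sqrt2$, inequality (1) allows $\rho_q=0$ and $\rho_u=3$. We use these structures throughout, so every query costs $\widehat O(d)$. Each set $Y$ has $\widehat O(k)$ points, so building its index costs $\widehat O(d(n+k^4))$. Only the index of $V$ is too expensive, and we replace it as follows.

Sample $h$ hubs independently and uniformly from $V$. Build one structure on them, with radius $\sqrt2$ and error factor $\sqrt2$. Declare $x$ light if this structure returns no hub within distance 2. W.h.p. a light point has no hub within distance $\sqrt2$. It therefore has only $O(n\log n/(h+1))$ points of $V$ within that distance.

The algorithm requests lists in batches $X$ of $\widehat O(k)$ light points. For each batch, build a balanced binary tree over $X$. At each node place a structure with radius 1 and error factor $\sqrt2$. This costs $\widehat O(dk^4)$.

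Every $y\in V$ starts at the root and continues below each node that returns a point within distance $\sqrt2$. This finds all pairs in $X\times V$ at distance at most 1. Each such node is an ancestor of a point within $\sqrt2$ of $y$. So the number of queries is
$$\widehat O\big(n+|X|\,n/(h+1)\big)=\widehat O(n).$$
There are polylogarithmically many batches, and the rest of the analysis is unchanged. $\square$

*Proof of Theorem 1.2(b).* Again take $c=2$ and $\varepsilon=1/\log n$. We use the 2-NN structure of Andoni and Indyk (2006). For at most $k$ points it consists of $L=\widehat O(k^{1/4})$ hash tables. Their hash functions are independent of the data, and each takes $\widehat O(d)$ space and evaluation time. A query checks the first $O(L)$ points in its buckets.

Sorting and prefix sums take $O(1)$ rounds with $O(n^\sigma)$ space per machine (Goodrich, Sitchinava, and Zhang 2011). The same then holds for copying records and joining them by key.

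To answer a batch of (query, block) pairs, create a record keyed by (block, table, hash value) for every stored point and every query, in each table. Sorting gives the bucket sizes. Prefix sums identify the first $O(L)$ candidates of each query, and a join fetches their coordinates. The batch thus takes $O(1)$ rounds and $\widehat O(dL)$ work per stored point and per query.

Building an index, or computing a batch of lists, takes $O(\sqrt{\log n})$ such steps. Each pass in Line 2 of PRUNE consists of counting and joins. The $t$ picks of an iteration are independent and can be made together. So one iteration takes $O(\log n)$ rounds.

There are $O(\log^2n)$ iterations for each of $O(\log n)$ radii, and independent runs proceed in parallel. The work bound is that of Theorem 1.1 with $\tau=\widehat O(dk^{1/4})$. $\square$

## 4 An Algorithm without Additional Centers

### 4.1 Algorithm Description

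We now add a point to the set $S$ of permanent centers only if its list contains no marked point. Such a choice is never wasted.

Hubs are of two kinds. A *free* hub is a marked point, so it lies within distance 1 of $S$ and need not be opened. A *paid* hub is a tentative center. If the paid hubs do not fit in the budget, we discard them and try again with the enlarged $S$.

**Algorithm 3** STRICT-$k$-CENTER$(V,k)$

Start with $S=M=\emptyset$, and repeat the following phase.

1. Set $\kappa=k-|S|$ and $h=\lfloor\kappa/(2(\lambda+1))\rfloor$.
2. Index $M$ with budget $k$; these hubs are free. Index $V$ with budget $h$; these hubs are paid. Let $U$ be the set of points that are light for both indexes.
3. Repeat $\lambda$ times:
   - Run PRUNE$(M,U,k,\frac14,k)$. Its hubs are free.
   - If $\kappa>0$, run PRUNE$(V,U,\kappa,\frac14,h)$. Its hubs are paid, and the points of its set $Y$ become *representatives* for this phase.
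4. Test each representative $y$ in turn with the index of $V$. If $y$ is light and $N(y)\cap M=\emptyset$, add $y$ to $S$ and add $N(y)$ to $M$.
5. Fail if $U\neq\emptyset$ or $|S|>k$. Let $Z$ be the set of paid hubs of this phase. If $|S|+|Z|\le k$, output $S\cup Z$.

Throughout the analysis we assume the high-probability guarantees of Section 2.

### 4.2 Analysis of a Phase

**Lemma 4.1.** *No phase fails. After Line 4, every point is within distance $c+1$ of a known point of $S\cup Z$.*

*Proof.* When $y$ joins $S$, its optimal center lies in $N(y)$ and changes from unmarked to marked. So at least $|S|$ clusters are served at all times. In particular $|S|\le k$, and at most $\kappa$ clusters are unserved at the start of a phase.

The set $M$ does not change during Line 3. Consider one repetition that starts with $u$ points. By Lemma 2.2, the first call leaves at most $u/4$ points of served clusters. The second leaves at most $u/4$ points of unserved clusters, and there are no such points if $\kappa=0$. So $U$ halves in every repetition and ends empty.

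Every point therefore falls into one of four cases.

- It is within $c$ of a paid hub.
- It is within $c$ of a free hub, and hence within $c+1$ of $S$.
- It is within 1 of a marked point, and hence within 2 of $S$.
- It is within 1 of a representative $y$. After Line 4, $y$ is within $c$ of a paid hub or within 2 of $S$.

Since $c\ge2$, each case gives distance at most $c+1$. $\square$

### 4.3 Analysis of Number of Phases

*Proof of Theorem 1.3.* A phase selects at most $(\lambda+1)h\le\kappa/2$ paid hubs. If it produces no output, then $k-|S|<|Z|\le\kappa/2$. So $\kappa$ at least halves from one phase to the next. A phase with $\kappa=0$ has $Z=\emptyset$ and produces an output. There are thus $O(\log n)$ phases, and Lemma 4.1 gives the ratio.

Line 2 costs $\widehat O(n\tau)$. By Lemma 2.2, so does every call to PRUNE on $M$. Since $\kappa/(h+1)=O(\log n)$, the same bound holds for every call on $V$. Finally, there are $\widehat O(\kappa)$ representatives, and each costs $\widehat O(n\tau/(h+1))$ in Line 4. $\square$

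## 5 Lower Bounds

In general metrics, a ratio below 2 is NP-hard to achieve even with $2k$ centers. Indeed, for a graph with distance 1 on edges and 2 elsewhere, it would approximate minimum dominating set within factor 2. This is NP-hard (Lund and Yannakakis 1994).

The next lemma shows that a black-box $c$-NN structure does not help to get below ratio $c$. It is a version of the familiar $\Omega(nk)$ bound for metric clustering (Mettu and Plaxton 2004).

**Lemma 5.1.** *Let $c>1$, $k\ge22$ and $n\ge k\log k$. Consider an algorithm that accesses the metric only through distance evaluations and a $c$-NN structure that costs nothing. If it computes an approximation of ratio below $c$ with $2k$ centers, including the assignment, with probability at least $1/2$, then it makes $\Omega(nk)$ distance evaluations in the worst case.*

*Proof.* Give each point an independent uniform label in $\{1,\dots,k\}$. Distinct points have distance 1 if their labels agree, and distance $c$ otherwise. Then $\text{OPT}=1$.

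For $r\ge1$ the NN structure may return any stored point. For $r<1$ it need only test whether the query is stored. So it reveals nothing about the labels.

By averaging, we may assume that the algorithm is deterministic. Let $q\ge n$ bound its number of evaluations. We may also assume that it never evaluates a pair already connected by answers "1". Then fewer than $n$ answers are "1", so there are at most $\sum_{i\le n}\binom qi\le(eq/n)^n$ possible outputs.

A correct output assigns every point to a center with the same label. It is therefore correct for at most $k^{2k}$ of the $k^n$ labelings. Hence $(eq/n)^nk^{2k-n}\ge1/2$. Since $k^{2k/n}\le4$, this gives $q\ge nk/(8e)>n$. $\square$

Conversely, clustering solves most of a separated near-neighbor instance.

**Lemma 5.2.** *Let $V$ consist of $k$ groups, each formed by one data point and some queries within distance 1 of it. Suppose that points of different groups are more than $c$ apart. Then a $c$-approximation with $(1+\varepsilon)k$ centers identifies the data point of every query in at least $(1-\varepsilon)k$ groups.*

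*Proof.* Since $\text{OPT}\le1$, each point is assigned to a center in its own group. Every group thus contains a center, and at most $\varepsilon k$ groups contain more than one. In each other group, a query shares its center with exactly one data point, its own. $\square$

Random data points on a high-dimensional sphere, with queries planted near them, form such instances. A better exponent for Euclidean $k$-center with these guarantees would therefore also improve on the balanced exponent of (1) for answering most queries of these instances offline.

## References

Andoni, A.; and Indyk, P. 2006. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*.

Andoni, A.; Laarhoven, T.; Razenshteyn, I.; and Waingarten, E. 2017. Optimal hashing-based time-space trade-offs for approximate near neighbors. In *SODA*.

Andoni, A.; and Razenshteyn, I. 2015. Optimal data-dependent hashing for approximate near neighbors. In *STOC*.

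Avarikioti, G.; Ryser, A.; Wang, Y.; and Wattenhofer, R. 2019. High dimensional clustering with r-nets. In *AAAI*. arXiv:1811.02288.

Bateni, M.; Esfandiari, H.; Fichtenberger, H.; Henzinger, M.; Jayaram, R.; Mirrokni, V.; and Wiese, A. 2023. Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. In *SODA*. arXiv:2303.11843.

Bateni, M.; Esfandiari, H.; Fischer, M.; and Mirrokni, V. 2021. Extreme k-center clustering. In *AAAI*.

Berger, B.; Rompel, J.; and Shor, P. W. 1994. Efficient NC algorithms for set cover with applications to learning and geometry. *JCSS* 49(3).

Coy, S.; Czumaj, A.; and Mishra, G. 2023. On parallel k-center clustering. In *SPAA*. arXiv:2304.05883.

Czumaj, A.; Gao, G.; Ghaffari, M.; and Jiang, S. H.-C. 2025. Fully scalable MPC algorithms for Euclidean k-center. arXiv:2504.16382.

Demaine, E. D.; Indyk, P.; Mahabadi, S.; and Vakilian, A. 2014. On streaming and communication complexity of the set cover problem. In *DISC*.

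Ding, H.; Yu, H.; and Wang, Z. 2019. Greedy strategy works for k-center clustering with outliers and coreset construction. In *ESA*.

Ene, A.; Im, S.; and Moseley, B. 2011. Fast clustering using MapReduce. In *KDD*.

Eppstein, D.; Har-Peled, S.; and Sidiropoulos, A. 2020. Approximate greedy clustering and distance selection for graph metrics. *Journal of Computational Geometry* 11(1).

Filtser, A.; Jiang, S. H.-C.; Li, Y.; Naredla, A. M.; Psarros, I.; Yang, Q.; and Zhang, Q. 2025. Faster approximation algorithms for k-center via data reduction. arXiv:2502.05888.

Gonzalez, T. F. 1985. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science* 38.

Goodrich, M. T.; Sitchinava, N.; and Zhang, Q. 2011. Sorting, searching, and simulation in the MapReduce framework. In *ISAAC*.

Hochbaum, D. S.; and Shmoys, D. B. 1985. A best possible heuristic for the k-center problem. *Mathematics of Operations Research* 10(2).

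Lund, C.; and Yannakakis, M. 1994. On the hardness of approximating minimization problems. *JACM* 41(5).

Mettu, R. R.; and Plaxton, C. G. 2004. Optimal time bounds for approximate clustering. *Machine Learning* 56.
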